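\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{How Many Header Bits Does It Take to Match\\ the Speed of Dense Codes over Line Networks?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Analyses of random linear network codes (dense codes) usually let every packet carry its $k$-bit encoding vector for free. We determine how much of this header is necessary. Consider a line of $L$ links, $2\le L\le k/\log^2k$, with regular transmissions, Bernoulli losses with success probability $p$, no feedback, and a fixed error probability below $1/2$. Let $h_c=(L-1)H(p)/p$ and fix $\delta\in(0,1)$. If $h\le(1-\delta)h_c$, the best linear code whose $h$-bit headers tell each node its encoding vectors has an excess delay of order $\sqrt{kL}+(k^2L/(h+1))^{1/3}$, up to a factor $\log^{1/3}k$ in the second term. If $h\ge(1+\delta)h_c$, the second term disappears. Up to a logarithmic factor, the speed of dense codes thus costs $\min\{L,\sqrt{k/L}\}$ header bits. For arbitrary codes with packets of $m$ bits in total, $m$ above a constant, the excess delay is, to the same precision, $\sqrt{kL}+\min\{(k^2L)^{1/3},(k^3L/m)^{1/4},kL/m\}$. For $k^{1/3}\ll m\ll k^{1/2}$, we also find its exact asymptotics on every fixed acyclic network that has several minimum cut-sets and no link entering the source side of a minimum cut.
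\end{abstract}

\section{Introduction}
Dense codes achieve the min-cut capacity of lossy packet networks without feedback \cite{LMKE}. Their speed of convergence is measured by the coding delay, the time needed to deliver $k$ message packets. Over a line of $L$ links with success probability $p$, we write this time as $(k+D)/p$ and call $D$ the \emph{overhead}.

Pakzad \emph{et al.} \cite{PFS} obtained $D=O(\sqrt{k\log k})$ for two identical links, and Dikaliotis \emph{et al.} \cite{DDHE} treated lines with a unique worst link. Heidarzadeh and Banihashemi \cite{HB}, whose work is our starting point, proved $D=O((k^2L\log(kL))^{1/3})$ for binary dense codes over $L$ identical links. The natural benchmark is $\sqrt{kL}$, the order that arises for queues in series \cite{GW}.

These analyses take it for granted that the receiver knows the encoding vectors. In \cite{HB}, they travel in a header of $k$ bits which is not charged to the code. For a given packet length, this header outgrows the packet in exactly the limit under study. Many shorter headers have been designed \cite{JKFA,LR,TF,GKO}. One can also fix the coefficients in advance and tell the sink where the losses occurred \cite{Dana}, but this information grows with the network. It is not clear whether a better recoding rule could be equally fast with a header of, say, $O(\log k)$ bits. Nor is it clear how fast any code can be once all of its bits are counted.

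We answer both questions for regular transmissions, Bernoulli losses, no feedback, and a fixed error probability below $1/2$. In the first two items below, the links are identical and $2\le L\le k/\log^2k$. Our contributions are the following.

\begin{itemize}
\item For linear codes whose $h$-bit headers tell each node its encoding vectors, there is a threshold at $h_c=(L-1)H(p)/p$, where $H$ is the binary entropy. For $h\ge(1+\delta)h_c$, the optimal overhead is $\Theta(\sqrt{kL})$. For $h\le(1-\delta)h_c$, it is of order
\[\sqrt{kL}+\left(k^2L/(h+1)\right)^{1/3},\]
up to a factor $\log^{1/3}k$ in the second term (Theorem~\ref{thm:header}). In particular, at $L\approx k^{1/3}$, overhead $O(\sqrt{kL})$ requires $\Omega(k^{1/3})$ header bits, and $O(k^{1/3}\log^{2/3}k)$ bits suffice for every $L$ in our range.
\item For arbitrary, possibly nonlinear, codes with packets of $m$ bits, $m$ above a constant, the optimal overhead is, to the same precision,
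\[\sqrt{kL}+\min\left\{(k^2L)^{1/3},\ (k^3L/m)^{1/4},\ kL/m\right\}\]
(Theorem~\ref{thm:packet}). The middle term is attained by decoding at a sparse set of relays. It can be polynomially smaller than both of the others.
\item Take a fixed acyclic network with several minimum cut-sets, in which no link enters the source side of a minimum cut. For $k^{1/3}\ll m\ll k^{1/2}$, the best code falls short of the capacity by $\Pi+o(1)$ bits per slot. Here $\Pi$ is the total loss entropy of the links that lie in some minimum cut, but not in the one nearest the sink (Theorem~\ref{thm:network}).
\end{itemize}

The new lower bounds share one cause. A fast code cannot hold packets back for long, so a received packet is soon reflected in what is sent downstream. A fast code also cannot waste transmissions, so a lost packet cannot soon be reconstructed. A downstream observer who knows the message can therefore tell received packets from lost ones. The code thus transmits the loss pattern, whether or not it was designed to, and this cost adds up over the links.

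\section{Network Model and Problem Setup}
A network is an acyclic directed graph with one source and one sink. In each slot $t$, a packet $X_{e,t}$ is sent over each link $e$. It is delivered if $E_{e,t}=1$ and lost if $E_{e,t}=0$. The $E_{e,t}$ are independent, with mean $p_e\in(0,1)$, and the array $E$ is the \emph{traffic}. The output $Y_{e,t}$ is either $X_{e,t}$ or an erasure symbol. Within a slot, the nodes act in topological order, so links have no delay. A node observes only the outputs of its incoming links. In a \emph{line of $L$ identical links}, link $i$ joins $v_{i-1}$ to $v_i$ for $1\le i\le L$, and $p_i=p$.

A \emph{cut} is a set $U$ of nodes that contains the source but not the sink. Its cut-set $\partial U$ consists of the links leaving $U$, and its capacity is $\sum_{e\in\partial U}p_e$. The minimum capacity is $\mu$. A link is \emph{critical} if it leaves some minimum cut. Unions and intersections of minimum cuts are minimum cuts \cite{PQ}. We use the following condition.

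\medskip
\noindent\textbf{(F)} If $U$ is a minimum cut, no link enters $U$.
\medskip

\noindent It holds for all lines, and whenever each link is used by some maximum flow.

We consider two classes of codes. Both may be taken to be deterministic, since any randomness, even if shared by all nodes, can be fixed to its best value.

In a \emph{code with $m$-bit packets}, the message $M$ consists of $km$ uniform bits and $X_{e,t}\in\{0,1\}^m$. The source sends arbitrary functions of $M$, and every other node sends arbitrary functions of its observations so far. The code succeeds if the sink outputs $M$.

In a \emph{linear code with $h$-bit headers}, the designer chooses an integer $w\ge1$. The message has $kw$ bits, and a packet consists of a $w$-bit payload and a free $h$-bit header. Each payload is an $\mathbb F_2$-linear function of the payloads its sender has received (of $M$, at the source). This function and the outgoing header may depend in any way on the slot and on the headers and losses the sender has seen. The code succeeds if, at the end, each node correctly computes from its observed headers and losses the linear map from $M$ to its received payloads, and this map is injective at the sink. The class contains dense, chunked \cite{HB2} and batched \cite{YY} codes over every field of characteristic two.

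Running $r$ copies of a linear code with a common header gives a code with packets of $m=rw+h$ bits. For large $r$, its message is at least $k-1$ packets long. We call this \emph{striping}.

Fix $\epsilon\in(0,1/2)$. Adapting the terminology of \cite{HB}, the \emph{$\epsilon$-constrained coding delay} of a class is the least $n$ for which some code in the class succeeds in $n$ slots with probability at least $1-\epsilon$. The corresponding overhead $\mu n-k$ is denoted by $D(k,m)$ for the first class and by $D_{\rm lin}(k,h)$ for the second.

Logarithms are binary, and $x^-=\max\{-x,0\}$. Constants $c,C>0$, and those implied by $O(\cdot)$, may depend on $p$, $\epsilon$ and a tolerance $\delta$. For a fixed network they may depend on the network. For lines of identical links, neither the constants nor the meaning of ``large $k$'' or ``large $n$'' depend on $L$, $m$ or $h$.

\section{Fast Codes Reveal the Losses}\label{sec:converse}
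In this section, the network is either a fixed network satisfying (F) or a line of $L\le n$ identical links. Fix a code with $m$-bit packets that runs for $n$ slots, and a number
\[\Gamma\ge\max\{\mu n-k,\ n^{3/5}\}.\]
All random variables are functions of $(M,E)$. We write $P(A\mid W)$ for the conditional probability mass function evaluated at the realized values.

\begin{lemma}\label{lem:kernel}
Let $Q(\cdot\mid W)$ be nonnegative with total mass at most one, and let $Z=\max\{0,\log(Q(A\mid W)/P(A\mid W))\}$. Then $\Pr\{Z\ge x\}\le2^{-x}$ for $x>0$, $\Ex Z\le2$ and $\Ex Z^2\le5$. In particular, if $A$ has at most $2^s$ possible values given $W$, then $-\log P(A\mid W)\le s+Z$ for such a $Z$.
\end{lemma}
\begin{IEEEproof}
The ratio $Q/P$ has mean at most one. Apply Markov's inequality and integrate. For the last claim, take $Q=2^{-s}$ on the possible values.
\end{IEEEproof}

\subsection{Rank for Nonlinear Codes}
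For a cut $U$, let $Y_U^T$ be the outputs of $\partial U$ up to slot $T$, and let $S_U(T)$ be the number of delivered packets among them. Define
\[R_U(T)=-\frac1m\log P(Y_U^T\mid E),\qquad N_U(T)=S_U(T)-R_U(T).\]
When packets are scalar linear combinations of the message packets, these are the rank and the number of non-innovative packets. Given $E$, the outputs $Y_U^T$ determine everything received outside $U$ up to slot $T$. Hence, for $U\subseteq U'$,
\begin{equation}\label{eq:nested}
P(Y_U^T\mid E,Y_{U'}^T)=2^{-m(R_U(T)-R_{U'}(T))},
\end{equation}
and in particular $R_U(T)\ge R_{U'}(T)$.

Let $\G$ be the event that, for all minimum cuts $U$ and all $T\le n$,
\begin{equation}\label{eq:good}
\mu T-5\Gamma\le R_U(T)\le\mu T+2\Gamma\quad\text{and}\quad N_U(T)\le6\Gamma.
\end{equation}

\begin{lemma}\label{lem:rank}
The probability that the sink outputs $M$ but $\G$ fails is $o(1)$ as $n\to\infty$.
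\end{lemma}
\begin{IEEEproof}
By Hoeffding's inequality, $|S_U(T)-\mu T|\le\Gamma$ except with probability $2e^{-cn^{1/5}}$. By Lemma~\ref{lem:kernel}, each of
\[R_U(T)\le S_U(T)+\Gamma,\qquad R_U(n)-R_U(T)\le S_U(n)-S_U(T)+\Gamma\]
fails with probability at most $2^{-m\Gamma}$. Given $E$, at most $2^{m(k-\Gamma)}$ values of $Y_U^n$ have $R_U(n)<k-\Gamma$, and each of them determines the sink's output. So the sink is correct while $R_U(n)<k-\Gamma$ with probability at most $2^{-m\Gamma}$. There are $O(n^2)$ exceptional events in all. Outside them, correct decoding gives
\[R_U(T)\ge(k-\Gamma)-(\mu(n-T)+2\Gamma)-\Gamma\ge\mu T-5\Gamma,\]
and the other bounds in \eqref{eq:good} follow at once.
\end{IEEEproof}

\subsection{Guessing the Losses}
Fix minimum cuts $U^-\subseteq U^+$. Let $\A$ be the set of critical links whose head lies in $U^+\setminus U^-$. Put $a=|\A|$ and $H_\A=\sum_{e\in\A}H(p_e)$, and assume $a\ge1$. Each $e\in\A$ leaves a minimum cut $U_e$ with $U^-\subseteq U_e\subseteq U^+$. Indeed, its tail is in $U^+$ by (F), and if $e$ leaves the minimum cut $U$, we can take $U_e=(U\cup U^-)\cap U^+$.

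Fix an integer $1\le B\le n$, and divide the slots into $\lceil n/B\rceil\le2n/B$ \emph{windows} $J=(T',T]$ of length at most $B$. The information held back between the two cuts is measured by
\begin{equation}\label{eq:beta}
\beta=\frac1n\sum_{J=(T',T]}\Ex\left[\mathbf 1_\G\,(R_{U^-}(T)-R_{U^+}(T))\right]\le\frac{14\Gamma}{B}.
\end{equation}

Order the \emph{cells} $(e,t)$, $e\in\A$, first by window, then by link (following a topological order of the tails), and then by slot. Let $\mathcal H_{e,t}$ consist of the traffic $E_{\A^c}$ on all links outside $\A$ and the indicators of all earlier cells. Then $M$ and $\mathcal H_{e,t}$ determine $X_{e,t}$ and the earlier outputs $Y_e^{t-1}$ of link $e$. For $t$ in the window $(T',T]$, put
\[W_{e,t}=(\mathcal H_{e,t},Y_e^{t-1},Y_{U^+}^T),\qquad
\mathcal L_{e,t}=\left\{x\in\{0,1\}^m:\ \Pr\{Y_{e,t}=x\mid W_{e,t}\}\ge2^{-m/2}\right\}.\]
We guess that $E_{e,t}=1$ if and only if $X_{e,t}\in\mathcal L_{e,t}$. A wrong guess is a \emph{miss} if $E_{e,t}=1$, and a \emph{false alarm} otherwise. In the next two lemmas, wrong guesses are counted only on the event $\G$.

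\begin{lemma}\label{lem:miss}
The expected number of misses on a link $e\in\A$ is at most $n(2\beta+6a/m)$.
\end{lemma}
\begin{IEEEproof}
Fix $J=(T',T]$. Let $W=W_{e,T'+1}$, and let $Y_{e,J}$ be the outputs of $e$ in $J$. Within $J$, the variable $W_{e,t+1}$ is equivalent to $(W_{e,t},Y_{e,t})$. A miss has $P(Y_{e,t}\mid W_{e,t})<2^{-m/2}$. By the chain rule, the number of misses in $J$ is at most $-(2/m)\log P(Y_{e,J}\mid W)$.

Let $E^T$ be the traffic up to slot $T$. All of it is contained in $W$, except possibly for the cells in $\A\times J$. Let $Q(y\mid W)$ be the average of $\Pr\{Y_{e,J}=y\mid E^T,Y_{U^+}^T\}$ over the $2^{a|J|}$ ways of filling these cells. A filling that is inconsistent with $Y_{U^+}^T$ contributes zero. Traffic after slot $T$ does not affect these conditional probabilities. Keeping only the true filling and using \eqref{eq:nested},
\[Q(Y_{e,J}\mid W)\ge2^{-a|J|}P(Y_{U_e}^T\mid E,Y_{U^+}^T)\ge2^{-a|J|-m(R_{U^-}(T)-R_{U^+}(T))}.\]
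By Lemma~\ref{lem:kernel}, the number of misses in $J$ is therefore at most
\[2(R_{U^-}(T)-R_{U^+}(T))+2(a|J|+Z)/m,\qquad \Ex Z\le2.\]
Multiply by $\mathbf 1_\G$, take expectations, and sum over the windows.
\end{IEEEproof}

For the false alarms we use the Margulis--Russo identity, which relates the predictability of lost packets to the number of wasted ones. The same relation underlies the area theorem for erasure channels \cite{AKB} and its use in \cite{KKM}. Let $\Phi$ be a function of independent Bernoulli($p$) variables $\xi_t$, and let $\nabla_t\Phi=\Phi|_{\xi_t=1}-\Phi|_{\xi_t=0}$. Then
\begin{equation}\label{eq:russo}
\Ex[\Phi\,(\xi_t-p)]=p(1-p)\,\Ex\nabla_t\Phi,\qquad
\operatorname{Var}\Phi\le p(1-p)\sum_t\Ex(\nabla_t\Phi)^2.
\end{equation}
The identity follows by conditioning on the other variables. The inequality is that of Efron and Stein \cite[Ch.~3]{BLM}.

\begin{lemma}\label{lem:alarm}
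The expected number of false alarms on a link $e\in\A$ is at most
\[Cn\left((\Gamma\sqrt B/n)^{1/2}+m^{-1/2}\right).\]
\end{lemma}
\begin{IEEEproof}
Write $U=U_e$, and let $\nabla_t$ act on $E_{e,t}$. For $t\in J=(T',T]$, put $\Delta_t=\nabla_tN_U(T)$. By (F), the packets sent over $\partial U$ do not depend on $E_{e,t}$. Changing $E_{e,t}$ from $0$ to $1$ thus only adds $X_{e,t}$ to the delivered packets, and
\[\Delta_t=1+\frac1m\log P(X_{e,t}\mid E,Y_U^T)\qquad\text{on }\{E_{e,t}=0\}.\]
Since $\Delta_t$ is independent of $E_{e,t}$, Lemma~\ref{lem:kernel} gives
\[\Delta_t\le1,\qquad\Ex\Delta_t^-\le2/m,\qquad\Ex\Delta_t^2\le6.\]

The list $\mathcal L_{e,t}$ is a function of $(E,Y_U^T)$ and has at most $2^{m/2}$ elements. So the event that $X_{e,t}\in\mathcal L_{e,t}$ and $P(X_{e,t}\mid E,Y_U^T)<2^{-3m/4}$ has probability at most $2^{-m/4}$. Outside this event, a false alarm on $\G$ implies
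\[\mathcal F_t=\left\{\Delta_t\ge1/4,\ \ N_U(T)|_{E_{e,t}=0}\le6\Gamma\right\}.\]
It remains to bound $\sum_t\Pr\mathcal F_t$.

Let $f(x)=\min\{x,6\Gamma+1\}$ and $\Phi_J=f(N_U(T))-f(N_U(T'))$. For $t\in J$, the second term does not depend on $E_{e,t}$, so
\[\nabla_t\Phi_J\ge\tfrac14\mathbf 1_{\mathcal F_t}-\Delta_t^-,\qquad|\nabla_t\Phi_J|\le|\Delta_t|.\]
Let $\sigma=\sum_{t\in J}(E_{e,t}-p_e)$, for which $\|\sigma\|_4\le\sqrt B$. Let $\bar\Phi_J$ be $\Phi_J$ minus its conditional mean given $M$ and all traffic outside $\{e\}\times J$. Then $\|\bar\Phi_J\|_1\le2\Ex|\Phi_J|$, and $\|\bar\Phi_J\|_2^2\le2B$ by \eqref{eq:russo}. By \eqref{eq:russo} and H\"older's inequality,
\[p_e(1-p_e)\sum_{t\in J}\Ex\nabla_t\Phi_J=\Ex[\bar\Phi_J\sigma]\le\|\bar\Phi_J\|_1^{1/2}\|\bar\Phi_J\|_2^{1/2}\|\sigma\|_4.\]
Consequently,
\begin{equation}\label{eq:window}
\sum_{t\in J}\Pr\mathcal F_t\le CB^{3/4}(\Ex|\Phi_J|)^{1/2}+8|J|/m.
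\end{equation}

The sum $\sum_J\Phi_J$ telescopes to $f(N_U(n))\le7\Gamma$. Moreover, $\Ex\Phi_J^-\le\Ex(N_U(T)-N_U(T'))^-\le2/m$ by Lemma~\ref{lem:kernel}. Hence $\sum_J\Ex|\Phi_J|\le7\Gamma+8n/(Bm)$. Summing \eqref{eq:window} over the at most $2n/B$ windows with the Cauchy--Schwarz inequality gives
\[\sum_{t\le n}\Pr\mathcal F_t\le C\left(B^{1/4}\sqrt{n\Gamma}+n/\sqrt m\right).\]
Adding $n2^{-m/4}$ proves the lemma.
\end{IEEEproof}

\subsection{The Cost of Revealing the Losses}
\begin{lemma}\label{lem:count}
For every $\delta\in(0,1)$ there is $\eta>0$ such that the following holds for large $n$. If the code succeeds with probability at least $1-\epsilon$ and
\[\beta+\Gamma\sqrt B/n+a/m\le\eta,\]
then $\mu n-k\ge(1-\delta)nH_\A/m$. Suppose, in addition, that the network is a line and that the code is obtained by striping a linear code with $h$-bit headers and success probability at least $1-\epsilon$. Then also $\mu h\ge(1-\delta)H_\A$.
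\end{lemma}
\begin{IEEEproof}
Choose $\theta\in(0,1/2)$ with $H(\theta)\le(\delta/4)\min_eH(p_e)$. Let $\G^*$ be the event that the code succeeds, $\G$ holds, at most $\theta an$ guesses are wrong, and $P(E_\A)\le2^{-(1-\delta/4)nH_\A}$. The last condition holds with probability $1-o(1)$ by Chebyshev's inequality. By Lemmas~\ref{lem:rank}--\ref{lem:alarm} and Markov's inequality,
\[\Pr\G^*\ge1-\epsilon-C\sqrt\eta/\theta-o(1).\]
For small $\eta$, this exceeds $1/2$ by a positive constant.

Given $(M,E_{\A^c},Y_{U^+}^n)$, the set of wrongly guessed cells determines $E_\A$. Indeed, going through the cells in order, one computes each guess from the earlier cells and corrects it if necessary. There are at most $2^{anH(\theta)}$ sets of at most $\theta an$ cells. Thus, for each value of $(M,E_{\A^c},Y_{U^+}^n)$, the values of $E_\A$ that are compatible with it and with $\G^*$ have total prior probability at most $2^{-(1-\delta/2)nH_\A}$.

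Condition on $E_{\A^c}$. This fixes $S=S_{U^+}(n)$. There are at most $2^{mS}$ values of $Y_{U^+}^n$. Each determines the sink's output, and hence $M$ on $\G^*$. Therefore
\begin{equation}\label{eq:count}
\Pr\{\G^*\mid E_{\A^c}\}\le2^{m(S-k)-(1-\delta/2)nH_\A}.
\end{equation}
If the first conclusion failed, the right side would be at most $2^{-\delta nH_\A/2}$ whenever $S\le\mu n$. By the central limit theorem, $\Pr\{S>\mu n\}\to1/2$. We would get $\Pr\G^*\le1/2+o(1)$, a contradiction.

For the second conclusion, define $\G^*$ using success of the linear code. On $\G^*$, the outputs $Y_{U^+}^n$ are determined by $M$, $E_{\A^c}$ and the $hS$ header bits delivered over $\partial U^+$. So for each $M$ there are at most $2^{hS}$ possibilities, and \eqref{eq:count} holds with $hS$ in place of $m(S-k)$. The same contradiction arises if $\mu h<(1-\delta)H_\A$.
\end{IEEEproof}

On a long line, the information held back is shared among many relays. Some stretch must hold little of it, and we apply Lemma~\ref{lem:count} there.

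\begin{lemma}\label{lem:line}
For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for large $n$. Consider a line of $L\le n$ identical links, an integer $1\le a\le L-1$, and a code that succeeds in $n$ slots with probability at least $1-\epsilon$ and has
\[pn-k\le\gamma\,(n^2L/a)^{1/3}.\]
\begin{enumerate}
\item[(i)] If it has $m$-bit packets and $a\le\gamma m$, then $pn-k\ge(1-\delta)anH(p)/m$.
\item[(ii)] If it is linear with $h$-bit headers, then $h\ge(1-\delta)aH(p)/p$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In case (ii), first stripe the code so that $a\le\gamma m$ and $k$ decreases by at most one. Take $\Gamma=2\gamma(n^2L/a)^{1/3}$, which exceeds $n^{3/5}$ for large $n$, and $B=\lceil(na/L)^{2/3}\rceil$. Then $\Gamma\sqrt B/n\le3\gamma$.

Let $U_j=\{v_0,\dots,v_{ja}\}$ for $0\le j\le\lfloor(L-1)/a\rfloor$. There are at least $L/(4a)$ pairs $(U^-,U^+)=(U_j,U_{j+1})$, and each has $|\A|=a$. Their values of $\beta$ telescope, so by \eqref{eq:good} they sum to at most $14\Gamma/B$. Some pair thus has $\beta\le56a\Gamma/(BL)\le112\gamma$. Apply Lemma~\ref{lem:count} to this pair, with $\gamma=\eta/116$.
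\end{IEEEproof}

\section{Dense Codes with Loss Reports}\label{sec:codes}
We allow the payload on link $e$ in slot $t$ to have any prescribed width $w_{e,t}\ge0$. In a \emph{dense code}, this payload is an independent uniform binary matrix times the vector of all payload bits its sender holds. Lost payloads are replaced by zeros. The matrices are drawn in advance, so a node that learns the upstream traffic knows its encoding vectors.

A \emph{dynamic cut} is a sequence of cuts $U_1\subseteq\dots\subseteq U_n$ in which every node of $U_t$ is reachable from the source within $U_t$. Its \emph{weight} is $\sum_t\sum_{e\in\partial U_t}w_{e,t}E_{e,t}$. The following is the standard cut argument of \cite{ACLY,Dana}.

\begin{lemma}\label{lem:dense}
Fix the traffic on a network with $V$ nodes. If every dynamic cut has weight at least $K+V\log(n+1)+x$, a dense code maps $K$-bit messages injectively to the sink, except with probability $2^{-x}$.
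\end{lemma}
\begin{IEEEproof}
Fix a nonzero message, and let $U_t$ be the set of nodes holding a nonzero bit after slot $t$. If the sink receives only zeros, $(U_t)$ is a dynamic cut. For a given dynamic cut to arise, every payload delivered across it must vanish although its sender holds a nonzero vector. Exposing the matrices in the order of transmission shows that this has probability at most $2^{-\text{weight}}$. There are fewer than $2^K$ nonzero messages and at most $(n+1)^V$ dynamic cuts.
\end{IEEEproof}

On a line, a dynamic cut is a \emph{staircase}: a nondecreasing map $\pi$ from slots to links. For $u$ identical links and $T$ slots, let $\kappa(u,T)=\min_\pi\sum_{t\le T}E_{\pi(t),t}$. The order of its deviation from $pT$ is familiar from queues in series \cite{GW}. We need the following uniform version.

\begin{lemma}\label{lem:stair}
(i) For $x>0$, $\Pr\{\kappa(u,T)<pT-C\sqrt{uT}-\sqrt{xT}\}\le e^{-2x}$.

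(ii) For large $k$, every code in either class that succeeds in $n$ slots with probability at least $1-\epsilon$, over $L\le k/2$ identical links, has $pn-k\ge c\sqrt{kL}$.
\end{lemma}
\begin{IEEEproof}
(i) Put $Z_\pi=\sum_t(p-E_{\pi(t),t})$. By Hoeffding's lemma, this centered process has sub-Gaussian increments for the metric $|\{t:\pi(t)\ne\pi'(t)\}|^{1/2}$. Dudley's inequality \cite[Ch.~13]{BLM} states that $\Ex\max_\pi Z_\pi\le C\int_0^{\sqrt T}\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N(r)$ is the covering number at radius $r$.

For $0<\alpha\le1$, round the $u-1$ switching times of $\pi$ down to multiples of $\lceil\alpha^2T/u\rceil$. This changes $\pi$ in at most $\alpha^2T$ slots. It leaves at most $\binom{\lfloor u/\alpha^2\rfloor+u}{u}\le(2e/\alpha^2)^u$ staircases. Hence $\Ex\max_\pi Z_\pi\le C\sqrt{uT}$. Changing the traffic of one slot changes $\kappa$ by at most one, so the bounded differences inequality \cite[Ch.~6]{BLM} gives (i).

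(ii) By striping, it is enough to treat codes with $m$-bit packets. Given $E$, the packets delivered along a staircase $\pi$ determine every $Y_{i,t}$ with $i\ge\pi(t)$, by induction on $t$ and $i$. So the conditional success probability is at most $2^{m(\kappa(L,n)-k)}$. In particular, $n\ge k-1\ge L$. It now suffices to show that $\kappa(L,n)\le pn-2c\sqrt{nL}$ with probability at least $(\epsilon+1/2)/2$.

For bounded $L$, apply the central limit theorem to one link. For large $L$, divide the slots into $\lfloor L/2\rfloor$ nearly equal intervals. In the $j$th interval $I_j$, use whichever of links $2j-1$ and $2j$ delivers fewer packets. The resulting counts are independent, with means at most $p|I_j|-c'\sqrt{|I_j|}$ and variances at most $|I_j|/2$. Chebyshev's inequality gives the bound with probability $1-O(1/L)$.
\end{IEEEproof}

The traffic is reported in \emph{frames} of $b$ slots. To \emph{reserve $\rho$ bits per slot} is to reserve $\lfloor\rho t\rfloor-\lfloor\rho(t-1)\rfloor$ bits in slot $t$.

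\begin{lemma}\label{lem:frame}
Fix $\delta\in(0,1)$ and $\rho_0>0$. For some $b=O(\log k)$, each of the following holds in a given frame on link $e$, except with probability $k^{-4}$.
\begin{enumerate}
\item[(i)] The loss pattern is described by a record of at most $(1+\delta)H(p_e)b$ bits.
\item[(ii)] If $\rho\ge\rho_0$ bits per slot are reserved, a random binary linear code delivers $\lfloor(1-\delta)p_e\rho b\rfloor$ bits through them.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Both failure probabilities are $O(e^{-cb})$. For (i), index the patterns of probability at least $2^{-(1+\delta/2)H(p_e)b}$ and apply Hoeffding's inequality. For (ii), a slot holds at most $(1+1/\rho_0)\rho$ reserved bits. By Hoeffding's inequality, at least $(1-\delta/2)p_e\rho b$ reserved bits arrive, except with probability $O(e^{-cb})$. The corresponding rows of the generator matrix then have full column rank, except with probability $2^{-\delta p_e\rho b/2}$.
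\end{IEEEproof}

We now give two codes for a line. The second keeps the headers short by decoding once every $\ell$ links. Decoding at widely spaced relays also appears in \cite{LS}. Here the relays in between delay a block by much less than its length.

\begin{lemma}\label{lem:codes}
Consider $2\le L\le k/\log^2k$ identical links, with $k$ large, and let $h_c=(L-1)H(p)/p$. There are linear codes with success probability at least $1-\epsilon$ and the following parameters.
\begin{enumerate}
\item[(i)] For fixed $\delta>0$ and any $w\ge1$: headers of $\lceil(1+\delta)h_c\rceil$ bits and overhead $O(\sqrt{kL})$.
\item[(ii)] For any $1\le\ell\le L$ and $w\ge\ell$: headers of $\lceil2(\ell-1)H(p)/p\rceil$ bits and overhead
\[O\left(\sqrt{kL}+(k^2L\log k/\ell)^{1/3}\right).\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In each frame, a relay puts into its headers the record of its own incoming link for the previous frame, together with all records it received in that frame. On a stretch of $\ell$ links, no link carries more than $\ell-1$ records per frame. By Lemma~\ref{lem:frame}, with a smaller tolerance, the stated header lengths suffice. Both codes run for $O(k)$ slots. So with probability $1-o(1)$, every node learns the upstream traffic of its stretch with a delay of at most $\ell b$.

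(i) Take $\ell=L$, and run one dense code for $T$ slots, where $pT=k+O(\sqrt{kL})$. Since $L\log k\le\sqrt{kL}$, Lemmas~\ref{lem:dense} and~\ref{lem:stair}(i) show that, for a suitable implied constant, the map to the sink is injective with probability at least $1-\epsilon/2$. The last records arrive within $Lb=O(\sqrt{kL})$ further slots.

(ii) Divide the line into $\lceil L/\ell\rceil$ stretches of at most $\ell$ links, and put
\[d=\left\lfloor\min\left\{\sqrt{k/L},\ \left(\frac{k\ell}{L\log k}\right)^{1/3}\right\}\right\rfloor,\qquad B=\lceil d^2\log k\rceil.\]
Note that $d\to\infty$. The message is cut into blocks, and each block crosses each stretch under its own dense code. The last node of a stretch decodes the block and drops the records. Relative to the time at which a block enters a stretch, it uses the $i$th link in the slots $(id,id+B]$, which we call \emph{active}. Its payload width is zero elsewhere. Successive blocks enter $B$ slots apart, so they never share a slot on a link.

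Consider one block and a stretch of $\ell'\le\ell$ links. Let a staircase use link $i$ during $(t_{i-1},t_i]$, where $t_0=0$ and $t_{\ell'}=\ell'd+B$. Let $i_1$ be the first $i\ge1$ with $t_i\ge id+B$. Let $i_0$ be the last $i\le i_1$ with $t_{i-1}\le id$. Then $t_{i-1}>id$ for $i_0<i\le i_1$, and $t_i<id+B$ for $i_0\le i<i_1$. Hence, throughout $(i_0d,i_1d+B]$, the staircase lies on active slots of links $i_0,\dots,i_1$.

Put $u=i_1-i_0$ and $T=B+ud$. Apply Lemma~\ref{lem:stair}(i) with $x=2\log k$, and take a union bound over the $O(k^3)$ choices of a block and a pair of links. With probability $1-o(1)$, every staircase has weight at least $w$ times
\begin{align*}
pT-C_1\sqrt{(u+\log k)T}&\ge pB+pud-\frac{pd}{2}(u+\log k)-\frac{C_1^2}{2p}\left(\frac Bd+u\right)\\
&\ge pB-C_2B/d.
\end{align*}
The last step uses $d\ge C_1^2/p^2$ and $d\log k\le B/d$. Lemma~\ref{lem:dense} with $x=3\log k$ costs a further $O(\ell\log k)=O(wB/d)$ bits. So blocks of $\lfloor w(pB-C_3B/d)\rfloor$ bits cross all stretches with probability $1-o(1)$.

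A block can enter the next stretch $B+\ell(d+b)$ slots after it entered the present one. The overhead is therefore
\[O\left(k/d+LB/\ell+Ld+L\log k\right),\]
which is the claimed bound. Decoding applies a left inverse determined by the records and the node's own losses, so the code is linear. When none of the above failures occurs, every node knows its encoding vectors.
\end{IEEEproof}

\section{Line Networks with Identical Links}
Throughout this section, $p\in(0,1)$ and $\epsilon\in(0,1/2)$ are fixed, $k$ is large, $2\le L\le k/\log^2k$, and $h_c=(L-1)H(p)/p$. By Lemma~\ref{lem:stair}(ii), every overhead is at least $c\sqrt{kL}$. In particular, every coding delay $n$ satisfies $n\ge k/p\ge L$.

\subsection{Linear Codes with Short Headers}
\begin{theorem}\label{thm:header}
Fix $\delta\in(0,1)$. For every integer $h\ge0$,
\[D_{\rm lin}(k,h)\le C\left(\sqrt{kL}+\left(\frac{k^2L\log k}{h+1}\right)^{1/3}\right).\]
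If $h\le(1-\delta)h_c$, then
\[D_{\rm lin}(k,h)\ge c\left(\sqrt{kL}+\left(\frac{k^2L}{h+1}\right)^{1/3}\right).\]
If $h\ge(1+\delta)h_c$, then $D_{\rm lin}(k,h)=\Theta(\sqrt{kL})$.
\end{theorem}
\begin{IEEEproof}
The last claim follows from Lemmas~\ref{lem:stair}(ii) and~\ref{lem:codes}(i), and it implies the first when $h>2h_c$. For $h\le2h_c$, use Lemma~\ref{lem:codes}(ii) with $\ell=1+\lfloor ph/(2H(p))\rfloor$.

For the lower bound, let $a$ be the least positive integer with $h\le(1-\delta)aH(p)/p$. Then $a\le L-1$ and $a\le C(h+1)$. The conclusion of Lemma~\ref{lem:line}(ii), with tolerance $\delta/2$, is false for this $a$. Hence the overhead exceeds $\gamma(n^2L/a)^{1/3}$.
\end{IEEEproof}

For overhead $O(\sqrt{kL})$, headers of $\Omega(\min\{L,\sqrt{k/L}\})$ bits are thus necessary, and headers of $O(\min\{L,\sqrt{k/L}\,\log k\})$ bits are sufficient. When $L=o(k^{1/3})$, the overhead jumps at $h_c$. It is $\Omega(k^{2/3})$ below $(1-\delta)h_c$ and $o(k^{2/3})$ above $(1+\delta)h_c$.

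\subsection{Arbitrary Codes with All Bits Counted}
Define
\[\Psi=\min\left\{(k^2L)^{1/3},\left(\frac{k^3L}{m}\right)^{1/4},\frac{kL}{m}\right\}=
\begin{cases}
(k^2L)^{1/3},& m\le(k/L)^{1/3},\\
(k^3L/m)^{1/4},&(k/L)^{1/3}\le m\le Lk^{1/3},\\
kL/m,& m\ge Lk^{1/3}.
\end{cases}\]

\begin{theorem}\label{thm:packet}
There is $m_0=m_0(p,\epsilon)$ such that, for all $m\ge m_0$,
\[c\left(\sqrt{kL}+\Psi\right)\le D(k,m)\le C\left(\sqrt{kL}+\Psi\log^{1/3}k\right).\]
If moreover $L\to\infty$, $Lk^{1/3}=o(m)$ and $m=o(\sqrt{kL})$, then $D(k,m)=(1+o(1))h_ck/m$.
\end{theorem}
\begin{IEEEproof}
Let $a_0=(m^3L/k)^{1/4}\le m^{3/4}$, so that
\[(k^2L/a_0)^{1/3}=ka_0/m=(k^3L/m)^{1/4}.\]
The three cases in the definition of $\Psi$ are $a_0\le1$, $1\le a_0\le L$ and $a_0\ge L$.

For the lower bound, take $a=\max\{1,\min\{\lfloor a_0\rfloor,L-1\}\}$. For large $m_0$, we have $a\le\gamma m$. Lemma~\ref{lem:line}(i) with $\delta=1/2$ gives $D(k,m)\ge c\min\{(k^2L/a)^{1/3},ka/m\}$. This is $\Omega(\Psi)$ in each of the three cases.

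For the upper bound, split each packet into an $h$-bit header and a payload of $w=m-h$ bits. The message is then $k+kh/(m-h)$ payloads long. If $a_0\le L$, use Lemma~\ref{lem:codes}(ii) with $\ell=\lceil a_0\rceil$. For large $m_0$ we have $h\le m/2$ and $w\ge\ell$, and the overhead is
\[O\left(\sqrt{kL}+(k^2L\log k/\ell)^{1/3}+k(\ell-1)/m\right).\]
If $a_0>L$, Lemma~\ref{lem:codes}(i) gives $O(\sqrt{kL}+kL/m)$. Both bounds are as claimed.

Under the last hypotheses, Lemma~\ref{lem:codes}(i) gives $D(k,m)\le(1+\delta+o(1))h_ck/m$, which is $o(k^{2/3})$. So Lemma~\ref{lem:line}(i) applies with $a=L-1$ and gives $D(k,m)\ge(1-\delta)h_ck/m$. Let $\delta\to0$.
\end{IEEEproof}

For example, let $L\approx k^{1/3}$ and $m\approx k^{1/2}$, and ignore logarithms. Decoding at every relay gives overhead $k^{7/9}$, and reporting every loss to the sink gives $k^{5/6}$. The optimum is $k^{17/24}$, whereas free headers would allow $k^{2/3}$.

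\section{Non-Identical Links and Acyclic Networks}
Now fix a network with arbitrary parameters $p_e\in(0,1)$. Let $U^+$ be its largest minimum cut, and define
\[\Pi=\sum_{e\ \text{critical},\ e\notin\partial U^+}H(p_e).\]
This is positive exactly when there is more than one minimum cut-set. For a line in which $\nu$ links share the smallest parameter $p$, it equals $(\nu-1)H(p)$, wherever these links lie.

\begin{theorem}\label{thm:network}
Fix $\epsilon\in(0,1/2)$ and an acyclic network that satisfies (F) and has $\Pi>0$. If $k^{1/3}=o(m)$ and $m=o(\sqrt k)$, the $\epsilon$-constrained coding delay of codes with $m$-bit packets is
\[\frac1\mu\left(k+(1+o(1))\frac{\Pi\,k}{\mu\,m}\right).\]
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Any admissible code has $n=\Omega(k)$. Let $U^-$ be the smallest minimum cut. Every critical link has its tail in $U^+$ and its head outside $U^-$, so $H_\A=\Pi$. Take $\Gamma=\gamma n^{2/3}$ and $B=\lceil n^{2/3}\rceil$, with $\gamma$ small. If $\mu n-k\le\Gamma$, then \eqref{eq:beta} and Lemma~\ref{lem:count} give $\mu n-k\ge(1-\delta)n\Pi/m$. Otherwise $\mu n-k>\gamma n^{2/3}$, which is of larger order than $k/m$. In both cases $n\ge k/\mu$, and the bound follows.

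\emph{Upper bound.} Let $p'_e=p_e$ on critical links and $p'_e=p_e-\lambda>0$ on the others. Choose $\lambda>0$ so small that every non-minimum cut still has capacity above $\mu$ under $p'$. Consider the flow problem with link capacities $mp'_e$, a supply of $m\mu-\Pi$ at the source, and a supply of $H(p_e)$ at the head of each critical link $e$.

For large $m$, the supply in any node set $U$ that avoids the sink is at most the capacity leaving $U$. If $U$ is a minimum cut, then $U\subseteq U^+$, and its supply is at most $m\mu$. Any other cut has spare capacity of order $m$. If $U$ omits the source, its supply is bounded. When that supply is positive, some link leaves $U$, because the head of a critical link has a path to the sink. By the max-flow min-cut theorem, all supplies can be routed to the sink. A decomposition into boundedly many paths gives a flow $g_e$ from the source and a flow $r_e=O(1)$ from the other supplies, with $g_e+r_e\le mp'_e$.

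Reserve $r_e/p_e+\delta$ bits per slot on every link. By Lemma~\ref{lem:frame}, with a smaller tolerance, the records of all critical links can be split among their paths and delivered to the sink with delay $O(\log k)$. The remaining bits carry payload. On a critical link, they do so directly, at a mean delivered rate of at least $g_e-\delta$. On any other link, the mean delivered rate is at least $g_e+\lambda m-\delta$. There, Lemma~\ref{lem:frame}(ii) provides a lossless link of $\lceil g_e\rceil$ bits per slot, with delay $O(\log k)$. All frames succeed with probability $1-o(1)$.

Shift the clock of each node by $O(\log k)$ times its position in a topological order. With buffering, the payload links are then delay-free in the shifted clocks. Run a dense code over them for $n=O(k)$ slots. The sink learns the whole traffic of this code. By Kolmogorov's maximal inequality, with probability at least $1-\epsilon/2$, every link delivers at least $(g_e-\delta)|I|-Cm\sqrt n$ payload bits in every interval $I$. A dynamic cut changes a bounded number of times, and $\sum_{e\in\partial U}g_e\ge m\mu-\Pi$ for every cut $U$. So every dynamic cut has weight at least
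\[(m\mu-\Pi-C\delta)n-Cm\sqrt n,\]
with $C$ independent of $\delta$. Lemma~\ref{lem:dense} now gives overhead at most $(\Pi+C\delta)n/m+O(\sqrt n)$. Since $\sqrt k=o(k/m)$, letting $\delta\to0$ completes the proof.
\end{IEEEproof}

\section{Comparison with the Existing Literature}
\subsection{Coding Delay}
For fixed $\epsilon$, the overhead bound of \cite{HB} for identical links is $O((k^2L\log(kL))^{1/3})$, with free $k$-bit headers. For $2\le L\le k/\log^2k$, Theorem~\ref{thm:header} shows that this order needs no header at all, and that it is within a factor $\log^{1/3}k$ of optimal when $h=0$. By Lemmas~\ref{lem:stair}(ii) and~\ref{lem:codes}(i) with $w=1$, the binary dense codes of \cite{HB} have overhead $\Theta(\sqrt{kL})$. This order is to be expected from \cite{GW,PFS}. Our contribution is the price of attaining it, and the trade-off when that price is not paid.

The analysis in \cite{DDHE} requires a unique worst link. Theorem~\ref{thm:network} shows a cost of ties that is invisible when headers are free: in its range of packet lengths, each additional worst link costs $H(p)$ bits per slot.

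Long lines without free headers have been studied with other aims. Niesen \emph{et al.} \cite{NFT} bound the rate when relays process blocks of limited length. Ling and Scarlett \cite{LS} deliver $k$ bits over $L$ binary symmetric links in time $O(k+L)$. Chen and Wang \cite{CW} find the first-order delay over binary erasure links when $k=o(\sqrt L)$, and for larger messages when all nodes know the traffic. Theorem~\ref{thm:packet} concerns the term that follows $k/p$ when $k$ is much larger than $L$, and it places no restriction on the relays.

\subsection{Header Length}
The schemes of \cite{JKFA,LR,TF,GKO} shorten the encoding vectors by giving them structure. They are constructions, and do not bound the header length from below over all recoding rules. The noncoherent capacity results of \cite{JMFD} do have converses, but they fix the network to be a uniformly random linear map. Our lower bounds let the designer choose every relay operation.

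Telling the sink the loss locations, as in Lemma~\ref{lem:codes}(i), is the idea of Dana \emph{et al.} \cite{Dana}. Lemma~\ref{lem:line}(ii) shows that, on a line of identical links, no linear code in our class with overhead $o(k^{2/3})$ saves a constant fraction of these bits. In the spirit of Gallager \cite{Gal}, the loss pattern is protocol information: nobody asks for it, yet a delay requirement forces the network to carry it.

Some questions remain open. The bounds in Theorems~\ref{thm:header} and~\ref{thm:packet} differ by a factor $\log^{1/3}k$ in one term. Condition (F) excludes networks in which the losses on one link of a minimum cut can influence what is sent on another, and we do not know the analogue of $\Pi$ for those. We have also not treated the Poisson schedules of \cite{HB}.

\end{document}
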